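\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\USW}{\operatorname{USW}}
\newcommand{\ww}{\mathbf{w}}

\title{Bounded Subsidies Eliminate Weighted Marginal Envy\\ for Submodular Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the division of indivisible goods, with subsidies, among agents who have different entitlements and non-additive valuations. In this setting weighted envy-freeness (WEF) can require a subsidy linear in the number of items. We therefore adopt \textbf{weighted marginal envy-freeness (WMEF)}, in which an agent values another bundle by what it would add to her own. For additive valuations the two notions coincide.

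We prove that, for monotone submodular valuations and arbitrary positive real weights, some Pareto-optimal allocation can be made exactly WMEF with a subsidy independent of the number of items. The total subsidy is at most $8n^2\Gamma\,(W/w_1-1)V$. Here $n$ is the number of agents, $W$ the total weight, $w_1$ the smallest weight, $V$ the largest item value, and $\Gamma\le\min\{2^n,2W/w_1\}$. For every weight vector, this is optimal up to a factor depending only on $n$. For integer valuations and rational weights, a pseudo-polynomial algorithm attains the same bound, without the guarantee of Pareto optimality. The theorem does not extend to subadditive valuations, even for two agents.
\end{abstract}

\section{Introduction}

Partners who dissolve a firm, or heirs who divide an estate, often have unequal claims to indivisible items. An allocation is \emph{weighted envy-free (WEF)} if no agent thinks that another agent gets more value per unit of entitlement. Such an allocation need not exist, so one adds money and asks how much is required.

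For equal entitlements the answer does not depend on the number of items $m$. If each item adds at most $V$ to a bundle, a total subsidy of $(n-1)V$ suffices for $n$ additive agents \cite{brustle}, and $O(Vn\log n)$ suffices for all monotone valuations \cite{dms}.

Klein Elmalem, Gonen and Segal-Halevi \cite{kgs} took up the weighted problem. Let $w_1\le\dots\le w_n$ be the weights and $W$ their sum. For additive valuations and integer weights, they proved that a total subsidy of $(W-w_1)V/\gcd(\ww)$ suffices, and that $(W/w_1-1)V$ may be necessary. They asked for an extension to non-additive valuations.

If WEF is read literally, no extension is independent of $m$. This was shown for matroid-rank valuations in \cite{merged}. In fact, an arbitrarily small departure from additivity is enough.

\begin{example}\label{ex:intro}
Take two agents with weights $w_1<w_2$ and $m$ items. Let $v_1(S)=|S|$, and let $v_2(S)=|S|+\epsilon$ for every nonempty $S$. Both valuations are submodular. When the two WEF inequalities for bundles $A_1,A_2$ are added, the subsidies cancel, and we obtain
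\[
\frac{v_2(A_2)-v_1(A_2)}{w_2}\ \ge\ \frac{v_2(A_1)-v_1(A_1)}{w_1}.
\]
The left side is at most $\epsilon/w_2$, so $A_1=\emptyset$. Agent 1 then needs a subsidy of at least $mw_1/w_2$.
\end{example}

The difficulty is that agent 2 counts her bonus $\epsilon$ in both bundles, although she can enjoy it only once. Montanari, Schmidt-Kraepelin, Suksompong and Teh \cite{montanari} met a similar obstacle in the setting without money. They proposed that agent $i$ should value $A_j$ by its marginal value $v_i(A_i\cup A_j)-v_i(A_i)$, and they obtained guarantees up to one item. We study the exact version of their notion, \emph{weighted marginal envy-freeness (WMEF)}, with subsidies. For submodular valuations it says that in every sub-partnership, each member has at least her proportional share of the goods and money that the sub-partnership holds (Proposition~\ref{prop:share}).

The main obstacle is to remove the envy exactly. Money cannot remove a cycle of positive total envy, however small that total is. With equal weights, one disposes of such a cycle by rotating the bundles. With unequal weights this fails, as there may be no suitable permutation of the bundles \cite{kgs}. We show that a partial exchange of items can replace the rotation, and we construct a welfare function that this exchange increases.

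\subsection{Related Work}

\paragraph{\textbf{Equal entitlements with subsidies.}}
Halpern and Shah \cite{hs} characterized the allocations that money can make envy-free. Brustle et al.\ \cite{brustle} gave bounds independent of $m$ for additive and for monotone valuations. Dupr\'e la Tour, Mackenzie and Suzuki \cite{dms} lowered the monotone bound to $O(V\log n)$ per agent. Goko et al.\ \cite{goko} treated matroid-rank valuations, and Narayan, Suzuki and Vetta \cite{nsv} combined envy-freeness with approximate Nash welfare. These works use the fact that bundles can be reassigned among agents of equal weight.

\paragraph{\textbf{Different entitlements.}}
Chakraborty et al.\ \cite{cisz} introduced WEF up to one item and showed that it can be unattainable beyond additive valuations. Marginal envy goes back to Caragiannis et al.\ \cite{ckm}. Montanari et al.\ \cite{montanari} proved that picking sequences and maximum weighted Nash welfare satisfy up-to-one-item versions of WMEF for submodular valuations. Such guarantees do not exclude positive envy cycles (Example~\ref{ex:nash}). Our Proposition~\ref{prop:single} adapts the single-item argument for Nash welfare from these papers.

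\paragraph{\textbf{Different entitlements with subsidies.}}
The closest works are \cite{kgs} and its joint extension \cite{merged}. For monotone valuations, \cite{merged} gives a total WEF subsidy of $(W/w_1-1)mV$. For matroid-rank valuations it gives a lower bound of $\frac mn(W/w_1-n)$. The idea of passing a part of each bundle around a cycle comes from \cite{kgs}, where one random item is passed within a round of a matching algorithm. Recent weighted results for additive valuations include envy-freeness up to one transfer with fractional Pareto optimality \cite{lltz}, its compatibility with subsidies for two agents \cite{pv}, and tight subsidies for proportionality \cite{gsw}.

\subsection{Our Results}

Our bound involves the quantity
\[
\Gamma:=\prod_{j=1}^n\Big(1+\frac{w_j}{w_1+\dots+w_j}\Big)\ \le\ \min\Big\{2^n,\ \frac{2W}{w_1}\Big\}.
\]

Section~\ref{sec:main} contains the main result, Theorem~\ref{thm:main}. For monotone submodular valuations and arbitrary positive weights, there is a Pareto-optimal allocation that can be made WMEF with total subsidy at most
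\[
8n^2\Gamma\Big(\frac{W}{w_1}-1\Big)V .
\]
Thus, for every fixed $n$, the worst-case subsidy is $\Theta(WV/w_1)$, uniformly over all weight vectors. This is the order of the subsidy that a single item already requires. To our knowledge, no bound independent of $m$ was known for WMEF with submodular valuations and unequal weights.

The allocation comes from a single rule. Give each agent a fictitious endowment, and give each pair of agents a fictitious credit line. Maximize the weighted Nash welfare over all allocations and all uses of the credit lines, and then discard the fictitious money. The credit lines absorb the rounding errors of a partial exchange. For integer valuations and rational weights, the proof gives a pseudo-polynomial algorithm, whose output need not be Pareto optimal (Theorem~\ref{thm:alg}).

Sections~\ref{sec:integer} and~\ref{sec:matroid} show that, under WMEF, the bounds of \cite{kgs} for integer weights and for binary valuations hold unchanged for submodular valuations. Appendix~\ref{app:tight} shows that subadditive valuations can require a subsidy linear in $m$. Table~\ref{tab} summarizes the bounds.

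\begin{table}[hbt]
\centering\small
\caption{Worst-case total subsidy. Lower bounds in terms of $m$ are for $V=1$ and fixed weights.}\label{tab}
\begin{tabular}{llll}\toprule
Valuations & Weights & WEF \cite{kgs,merged} & \textbf{WMEF (this paper)}\\\midrule
Submodular & arbitrary & can be $\Omega(m)$ & $\le 8n^2\Gamma(\frac W{w_1}-1)V$ (\textbf{\ref{thm:main}})\\[3pt]
Submodular & integer & $\le\frac{W-w_1}{\gcd(\ww)}V$ if additive & $\le\frac{W-w_1}{\gcd(\ww)}V$ (\textbf{\ref{thm:integer}})\\[3pt]
Matroid-rank & arbitrary & $\le\frac W{w_1}-1$ if additive & $\le\frac W{w_1}-1$ (\textbf{\ref{thm:matroid}})\\[3pt]
Subadditive & $n=2$, unequal & $\Omega(m)$ & $\Omega(m)$ (\textbf{\ref{prop:subadd}})\\\bottomrule
\end{tabular}
\end{table}

\begin{remark}
For additive valuations WMEF is WEF, so Theorem~\ref{thm:main} gives a WEF bound that does not involve $\gcd(\ww)$ and allows irrational weights. For general submodular valuations WMEF is weaker than WEF, even with equal weights. By Example~\ref{ex:intro}, some weakening is necessary.
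\end{remark}

\section{Preliminaries}

\paragraph{\textbf{Agents and valuations.}}
There is a set $N=\{1,\dots,n\}$ of $n\ge2$ agents and a set $M$ of $m$ items. Each valuation $v_i:2^M\to\mathbb R_{\ge0}$ is monotone, with $v_i(\emptyset)=0$. We write $v_i(T\mid S):=v_i(S\cup T)-v_i(S)$ and omit braces around single items. Except in the appendix, valuations are \emph{submodular}: $v_i(T\mid S)\ge v_i(T\mid S')$ whenever $S\subseteq S'$ and $T\cap S'=\emptyset$. Let $V:=\max_{i,o}v_i(o)$, and assume $V>0$. For a vector $a$ and a set $S$ of indices, $a(S)$ is the sum of the entries in $S$.

We use two standard consequences of submodularity. Let $S$ and $T=\{o_1,\dots,o_k\}$ be disjoint. First,
\begin{equation}\label{eq:sub}
\sum_{o\in T}v_i\big(o\mid (S\cup T)\setminus o\big)\ \le\ v_i(T\mid S)\ \le\ \sum_{o\in T}v_i(o\mid S).
\end{equation}
Second, the \emph{marginal vector} of $v_i(\cdot\mid S)$ on $T$, given by $a(o_h):=v_i(o_h\mid S\cup\{o_1,\dots,o_{h-1}\})$, has entries in $[0,V]$ and satisfies
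\begin{equation}\label{eq:marg}
a(T)=v_i(T\mid S),\qquad a(T')\le v_i(T'\mid S)\quad\text{for all }T'\subseteq T.
\end{equation}

\paragraph{\textbf{Entitlements.}}
The weights are real numbers $0<w_1\le\dots\le w_n$. We write $W_j:=w_1+\dots+w_j$ and $W:=W_n$.

\paragraph{\textbf{Allocations and welfare.}}
An \emph{allocation} $A=(A_1,\dots,A_n)$ is a partition of all of $M$, with empty bundles allowed. Its utilitarian welfare is $\USW(A):=\sum_iv_i(A_i)$. It is \emph{Pareto optimal} if no allocation of the items gives every agent at least as much value and some agent more.

\paragraph{\textbf{Envy.}}
Agent $i$ receives a subsidy $s_i\ge0$ and has utility $v_i(A_i)+s_i$.

\begin{definition}
The pair $(A,\mathbf s)$ is \emph{WMEF} if, for all $i\ne j$,
\[
\frac{v_i(A_i)+s_i}{w_i}\ \ge\ \frac{v_i(A_j\mid A_i)+s_j}{w_j}.
\]
The allocation $A$ is \emph{WMEF-able} if $(A,\mathbf s)$ is WMEF for some $\mathbf s$.
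\end{definition}

Replacing $v_i(A_j\mid A_i)$ by $v_i(A_j)$ gives the definition of WEF.

\begin{proposition}\label{prop:share}
For submodular valuations, $(A,\mathbf s)$ is WMEF if and only if, for all $S\subseteq N$ and $i\in S$,
\[
v_i(A_i)+s_i\ \ge\ \frac{w_i}{w(S)}\Big(v_i\big(\textstyle\bigcup_{j\in S}A_j\big)+s(S)\Big).
\]
\end{proposition}
\begin{proof}
For $|S|=2$ this is a rearrangement of the definition. For larger $S$, submodularity and WMEF give
\[
v_i\big(\textstyle\bigcup_{j\in S}A_j\big)+s(S)\le v_i(A_i)+s_i+\displaystyle\sum_{j\in S\setminus i}\big(v_i(A_j\mid A_i)+s_j\big)\le\frac{w(S)}{w_i}\big(v_i(A_i)+s_i\big).\qedhere
\]
\end{proof}

\paragraph{\textbf{Marginal envy graph.}}
This is the complete directed graph on $N$ with arc costs
\[
\cost_A(i,j):=\frac{v_i(A_j\mid A_i)}{w_j}-\frac{v_i(A_i)}{w_i}.
\]
Paths and cycles are simple, and their cost is the sum of their arc costs. We let $\ell_i(A)\ge0$ be the largest cost of a path that starts at $i$, where the path with no arcs is allowed. On a cycle $C$, the successor of $i$ is denoted $i^+$.

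\section{WMEF-able Allocations}\label{sec:main}

Scaling all weights does not affect WMEF or $\Gamma$. Scaling all valuations scales the subsidies. In the proofs of this section we therefore assume
\[
V=1,\qquad w_1=1,
\]
and we restore the original units in Proposition~\ref{prop:lower} and in the two theorems.

\subsection{A given allocation: the marginal envy graph}

The characterization in \cite{hs,kgs} depends only on the arc costs, so it carries over. It does not use the normalization.

\begin{proposition}\label{prop:char}
An allocation $A$ is WMEF-able if and only if its marginal envy graph has no positive-cost cycle. In that case the subsidies $s_i=w_i\ell_i(A)$ make it WMEF, and their sum is at most $(W-w_1)\max_i\ell_i(A)$.
\end{proposition}
\begin{proof}
WMEF states that $\cost_A(i,j)\le s_i/w_i-s_j/w_j$. Summing around a cycle shows that its cost is at most $0$.

Conversely, if there is no positive cycle, every walk can be shortened to a path of no smaller cost. Hence $\ell_i(A)\ge\cost_A(i,j)+\ell_j(A)$, which is WMEF. For the same reason, the last vertex $j$ of a path of globally maximum cost has $\ell_j(A)=0$. This gives the bound on the sum.
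\end{proof}

Maximizing the weighted Nash welfare $\prod_iv_i(A_i)^{w_i}$ does not exclude positive cycles.

\begin{example}\label{ex:nash}
Let $\ww=(1,2)$. There are four items, each worth $1$ to agent 1 and $1/2$ to agent 2, and valuations are additive. The Nash optimum gives one item to agent 1 and three to agent 2. Then $\cost_A(1,2)+\cost_A(2,1)=\frac12-\frac14>0$.
\end{example}

The next lemma replaces the rotation of bundles. Each agent $j$ on a cycle passes roughly a $1/(2w_j)$ fraction of her bundle to her predecessor. The rounding errors are bounded, and their sum has a favorable sign.

\begin{lemma}[Partial exchange]\label{lem:exchange}
Let $A$ be an allocation and $C$ a cycle. There are an allocation $A'$, equal to $A$ outside $C$, and numbers $\xi_i\le2$ with $\sum_{i\in C}\xi_i\ge0$, such that
\[
v_i(A'_i)\ \ge\ v_i(A_i)+\tfrac12\cost_A(i,i^+)+\xi_i\qquad\text{for all }i\in C.
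\]
In particular, $\USW(A')\ge\USW(A)+\frac12\cost_A(C)$.
\end{lemma}
\begin{proof}
Fix $j\in C$, with predecessor $i$. On $A_j$, let $a$ be a marginal vector of $v_i(\cdot\mid A_i)$ and $b$ a marginal vector of $v_j$. Consider the linear program
\[
\max\ a\cdot y\qquad\text{subject to}\quad b\cdot y=\frac{b(A_j)}{2w_j},\quad y\in[0,1]^{A_j}.
\]
The constant vector $1/(2w_j)$ is feasible. So an optimal vertex $y$ has $a\cdot y\ge a(A_j)/(2w_j)$, and it has at most one fractional coordinate $o$. Round that coordinate up if $a(o)\ge b(o)$, and down otherwise. Let $T_j\subseteq A_j$ be the resulting set, and put
\[
\epsilon_j:=a(T_j)-a\cdot y,\qquad \delta_j:=b(T_j)-b\cdot y.
\]
Then $|\epsilon_j|,|\delta_j|\le1$ and $\epsilon_j\ge\delta_j$. By \eqref{eq:marg},
\[
v_i(T_j\mid A_i)\ge\frac{v_i(A_j\mid A_i)}{2w_j}+\epsilon_j,\qquad
v_j(A_j\setminus T_j)\ge v_j(A_j)-\frac{v_j(A_j)}{2w_j}-\delta_j .
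\]

Having done this for every $j\in C$, set $A'_i:=(A_i\setminus T_i)\cup T_{i^+}$. By submodularity,
\[
v_i(A'_i)\ \ge\ v_i(A_i\setminus T_i)+v_i(T_{i^+}\mid A_i)\ \ge\ v_i(A_i)+\tfrac12\cost_A(i,i^+)+\epsilon_{i^+}-\delta_i .
\]
Take $\xi_i:=\epsilon_{i^+}-\delta_i$. Then $\xi_i\le2$ and $\sum_{i\in C}\xi_i=\sum_{j\in C}(\epsilon_j-\delta_j)\ge0$.
\end{proof}

The utilitarian gain from a positive cycle can be arbitrarily small, while individual values are disturbed by a constant. The exchange can therefore lower the Nash welfare. We next modify the Nash welfare so that it absorbs this disturbance.

\subsection{Nash welfare with credit lines}

Define
\[
\Gamma_0:=1,\qquad \Gamma_j:=\Gamma_{j-1}\Big(1+\frac{w_j}{W_j}\Big),\qquad \alpha_j:=\frac{\Gamma_{j-1}}{W_j},
\]
so that $\Gamma=\Gamma_n$.

\begin{lemma}\label{lem:weights}
We have $1=\alpha_1\ge\dots\ge\alpha_n$ and $\Gamma\le\min\{2^n,2W\}$. For every $j$, we have $\Gamma_j=1+\sum_{k\le j}\alpha_kw_k$ and $\alpha_jw_j\ge1$.
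\end{lemma}
\begin{proof}
Since $w_j\le w_{j+1}$, we have $\alpha_{j+1}=\alpha_j(W_j+w_j)/W_{j+1}\le\alpha_j$. Thus $\Gamma=\alpha_n(W+w_n)\le2W$. Each factor of $\Gamma$ is at most $2$, so $\Gamma\le2^n$. The sum formula follows from $\Gamma_j-\Gamma_{j-1}=\alpha_jw_j$. Finally, $w_k/W_k\ge1/k$ for all $k$. Hence $\Gamma_{j-1}\ge j$, and $\alpha_jw_j=\Gamma_{j-1}w_j/W_j\ge1$.
\end{proof}

Put $\kappa:=4n$. The \emph{credit limit} between distinct agents $i$ and $k$ is
\[
L_{ik}:=\kappa\,w_iw_k\min\{\alpha_i,\alpha_k\}.
\]
With equal weights, every limit equals $\kappa$.

\begin{definition}
A \emph{credit plan} is a family $t=(t_{ik})_{i\ne k}$ with $t_{ik}=-t_{ki}$ and $|t_{ik}|\le L_{ik}$. Here $t_{ik}$ is the amount that $i$ draws from $k$. For an allocation $A$ and a plan $t$, let
\[
z_i:=\kappa\Gamma+\frac1{w_i}\sum_{k\ne i}t_{ik},\qquad
U_i:=\frac{v_i(A_i)}{w_i}+z_i,\qquad
\Psi(A,t):=\sum_{i\in N}w_i\ln(1+U_i).
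\]
A plan is \emph{optimal for $A$} if it maximizes $\Psi(A,\cdot)$. We denote the maximum by $\Psi(A)$.
\end{definition}

Thus $z_i$ is the fictitious money of agent $i$ per unit of weight. It is not her subsidy. For every plan, $\sum_iw_iz_i=\kappa\Gamma W$. Also $\sum_{k\ne i}L_{ik}/w_i\le\kappa\sum_k\alpha_kw_k=\kappa(\Gamma-1)$, and hence
\begin{equation}\label{eq:range}
\kappa\le z_i\le2\kappa\Gamma-\kappa,\qquad U_i+4\le H:=m+2\kappa\Gamma .
\end{equation}

The limits are chosen so that, when a set $S$ has drawn all the credit available from outside, each member has substantially more fictitious money per unit of weight than each outsider. To state this in general, fix a plan $t$ and a set $S\subseteq N$. Define the unused credit into $S$ by
\[
R_i:=\sum_{k\notin S}(L_{ik}-t_{ik})\ \ (i\in S),\qquad
R_j:=\sum_{k\in S}(L_{kj}-t_{kj})\ \ (j\notin S).
\]
These numbers are nonnegative, and $\sum_{i\in S}R_i=\sum_{j\notin S}R_j$. We call this common sum $\rho(S)$.

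\begin{lemma}\label{lem:gap}
For every plan, every $S\subseteq N$, and all $i\in S$ and $j\notin S$,
\[
z_j-z_i\ \le\ R_i+R_j-2\kappa .
\]
\end{lemma}
\begin{proof}
Let $\sigma_k=-1$ for $k\in S$ and $\sigma_k=1$ for $k\notin S$. For each agent $h$, put $D_h:=\sum_{k\ne h}\sigma_kL_{hk}/w_h$. Use $t_{ik}\ge-L_{ik}$ for $k\in S$, and $t_{jk}\le L_{jk}$ for $k\notin S$. Since all weights are at least $1$, we get
\[
z_i\ge\kappa\Gamma+D_i-R_i,\qquad z_j\le\kappa\Gamma+D_j+R_j .
\]
It remains to prove $D_i-D_j\ge2\kappa$. With $h=\max\{i,j\}$ and $l=\min\{i,j\}$,
\[
\frac{D_i-D_j}{\kappa}=(w_i+w_j)\alpha_h+\sum_{k\ne i,j}\sigma_kw_k\big(\min\{\alpha_i,\alpha_k\}-\min\{\alpha_j,\alpha_k\}\big).
\]
For $k>h$, the two minima are equal. For $k<h$, both lie in $[\alpha_h,\alpha_k]$. By Lemma~\ref{lem:weights},
\begin{align*}
\frac{D_i-D_j}{\kappa}&\ge(w_l+w_h)\alpha_h-\sum_{k<h,\ k\ne l}w_k(\alpha_k-\alpha_h)\\
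&=\alpha_hW_h-\big(\Gamma_{h-1}-1-\alpha_lw_l\big)=1+\alpha_lw_l\ \ge\ 2.\qedhere
\end{align*}
\end{proof}

The next lemma is the purpose of the credit lines. Averaging the fictitious money along a cycle frees enough credit to pay for bounded errors.

\begin{lemma}[Absorption]\label{lem:absorb}
Let $t$ be a plan and $C$ a cycle. Let $\eta_i\le4$ for $i\in C$, with $\sum_{i\in C}\eta_i=0$. There is a plan $t'$ such that $z'_i=z_i$ for $i\notin C$, and
\[
w_iz'_i=w_iz_i+\tfrac12(z_{i^+}-z_i)-\eta_i\qquad\text{for }i\in C.
\]
\end{lemma}
\begin{proof}
Let $d_i:=\frac12(z_{i^+}-z_i)-\eta_i$ for $i\in C$, and $d_i:=0$ otherwise. Then $d(N)=0$. Consider the network in which the arc from $k$ to $i$ has capacity $L_{ik}-t_{ik}$. By Gale's theorem \cite{gale}, there is a flow with net inflow $d_i$ at each vertex $i$ if and only if $d(S)$ is at most the capacity entering $S$, for every $S$. That capacity is $\rho(S)$. If $f_{ik}$ denotes the flow from $k$ to $i$, then $t'_{ik}:=t_{ik}+f_{ik}-f_{ki}$ is the required plan.

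We check the condition. If $S$ contains all or none of $C$, then $d(S)=0$. Otherwise, $S$ meets $C$ in $q\ge1$ maximal segments. Let $i_h\in S$ be the first vertex of segment $h$, and let $j_h\notin S$ be the vertex that follows its last one. The vertices $i_1,\dots,i_q,j_1,\dots,j_q$ are distinct. Telescoping within each segment and applying Lemma~\ref{lem:gap} gives
\begin{align*}
d(S)&=\frac12\sum_{h=1}^q(z_{j_h}-z_{i_h})+\sum_{i\in C\setminus S}\eta_i\\
&\le\frac12\sum_{h=1}^q(R_{i_h}+R_{j_h})-q\kappa+4n\ \le\ \rho(S).\qedhere
\end{align*}
\end{proof}

We now describe optimal plans. As a function of $(t_{ik})_{i<k}$, the function $\Psi(A,\cdot)$ is concave on a box. Its partial derivatives are $1/(1+U_i)-1/(1+U_k)$. Hence $t$ is optimal for $A$ if and only if, for all $i\neq k$,
\begin{equation}\label{eq:opt}
U_i<U_k\quad\Longrightarrow\quad t_{ik}=L_{ik}.
\end{equation}
Let $e_i\in[0,1)$ be the part of $U_i$ that comes from items:
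\[
e_i:=\frac{v_i(A_i)}{w_iU_i}=1-\frac{z_i}{U_i}.
\]
The numbers $p_i$ in the next lemma are a discrete form of the payments for a monotone single-parameter rule \cite{myerson}.

\begin{lemma}\label{lem:phi}
Let $t$ be optimal for $A$. There is a non-decreasing, $1$-Lipschitz, piecewise linear function $\phi:\mathbb R\to\mathbb R$ such that the numbers $p_i:=z_i-\phi(U_i)$ satisfy
\[
U_i(e_j-e_i)\le p_i-p_j\qquad\text{for all }i,j\in N.
\]
\end{lemma}
\begin{proof}
Suppose $U_i<U_j$, and let $S:=\{k:U_k\le U_i\}$. By \eqref{eq:opt}, $\rho(S)=0$. Lemma~\ref{lem:gap} then gives $z_j<z_i$, and so $e_i<e_j$. Consequently, if we list the agents as $(1),\dots,(n)$ in non-decreasing order of $e$, then $U$ is also non-decreasing along the list.

Let $\phi$ be continuous, with slope $1-e_{(h+1)}$ on $[U_{(h)},U_{(h+1)}]$, and constant outside $[U_{(1)},U_{(n)}]$. From $z_i=U_i(1-e_i)$ we obtain
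\[
p_{(h)}-p_{(h+1)}=U_{(h)}\big(e_{(h+1)}-e_{(h)}\big).
\]
For $k<l$, summing over $k\le h<l$ gives
\[
U_{(k)}\big(e_{(l)}-e_{(k)}\big)\ \le\ p_{(k)}-p_{(l)}\ \le\ U_{(l)}\big(e_{(l)}-e_{(k)}\big).
\]
These two inequalities are the claim for the two orders of the pair.
\end{proof}

\subsection{Computing a WMEF-able allocation}

We begin with the lower bound of \cite{kgs}. It uses one item, so it applies to WMEF as well.

\begin{proposition}[\cite{kgs}]\label{prop:lower}
For every weight vector, no bound smaller than $(W/w_1-1)V$ on the total subsidy holds for all instances.
\end{proposition}
\begin{proof}
Let the item be worth $V$ to agent 1 and $V-\epsilon$ to the others. If agent $j\ne1$ holds it, the cycle through $1$ and $j$ has cost $\epsilon/w_j>0$. So agent 1 holds it, and every other agent $i$ needs $s_i\ge(V-\epsilon)w_i/w_1$.
\end{proof}

For the upper bound, fix an allocation $A$ and an optimal plan $t$. Call an ordered pair $(i,j)$ of distinct agents \emph{unstable} if
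\[
\frac{v_i(A_j\mid A_i)}{w_j}>(U_i+4)\,e_j .
\]
We have $v_i(A_i)/w_i=U_ie_i$ and $e_j<1$. So, by \eqref{eq:range}, a pair that is not unstable satisfies
\begin{equation}\label{eq:stable}
\cost_A(i,j)\ \le\ U_i(e_j-e_i)+4\ \le\ z_i+4\ \le\ 2\kappa\Gamma .
\end{equation}
Algorithm~\ref{alg} treats an unstable pair by moving one item, and a positive cycle by a partial exchange. We show that both steps increase $\Psi$.

\begin{algorithm}[ht]
\caption{Partial Exchange Protocol for Submodular Valuations}\label{alg}
\begin{algorithmic}[1]
\State Let $A$ be any allocation
\Loop
\State Compute a plan $t$ that is optimal for $A$
\If{some pair $(i,j)$ is unstable}
\State Move from $j$ to $i$ the item given by Proposition~\ref{prop:single}
\ElsIf{some cycle $C$ has positive cost}
\State Replace $A$ by the allocation $A'$ of Lemma~\ref{lem:exchange}
\Else
\State \Return $A$ and the subsidies $s_i=w_i\ell_i(A)$
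\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:single}
If $(i,j)$ is unstable, there is an item $o\in A_j$ with $v_i(o\mid A_i)>0$ whose transfer to $i$ increases $\Psi$ by at least $2v_i(o\mid A_i)/H^2$.
\end{proposition}
\begin{proof}
For $o\in A_j$, let $a_o:=v_i(o\mid A_i)$ and $b_o:=v_j(o\mid A_j\setminus o)$. By \eqref{eq:sub} and instability,
\[
\sum_{o\in A_j}\frac{a_o}{U_i+4}\ \ge\ \frac{v_i(A_j\mid A_i)}{U_i+4}\ >\ \frac{v_j(A_j)}{U_j}\ \ge\ \sum_{o\in A_j}\frac{b_o}{U_j}.
\]
Choose $o$ with $a_o/(U_i+4)>b_o/U_j$, so that $a_o>0$. Move it to $i$ and keep the plan $t$. Then $U_i$ rises by $a_o/w_i\le1$, and $U_j$ falls by $b_o/w_j\le1$. By concavity of the logarithm, $\Psi(\cdot,t)$ increases by at least
\[
\frac{a_o}{U_i+2}-\frac{b_o}{U_j}\ \ge\ \frac{a_o}{U_i+2}-\frac{a_o}{U_i+4}\ \ge\ \frac{2a_o}{H^2}.
\]
Passing to an optimal plan for the new allocation cannot decrease $\Psi$.
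\end{proof}

\begin{proposition}\label{prop:cycle}
Suppose that no pair is unstable and that $C$ is a cycle of positive cost. Then the allocation $A'$ of Lemma~\ref{lem:exchange} satisfies
\[
\Psi(A')-\Psi(A)\ \ge\ \frac{\USW(A')-\USW(A)}{H}\ >\ 0 .
\]
\end{proposition}
\begin{proof}
Take $\xi$ from Lemma~\ref{lem:exchange}, and $\phi$ and $p$ from Lemma~\ref{lem:phi}.

\emph{Step 1: absorbing the errors.} For $i\in C$, put
\[
\bar\eta_i:=\tfrac12\big(\cost_A(i,i^+)-p_i+p_{i^+}\big)+\xi_i .
\]
By \eqref{eq:stable} and Lemma~\ref{lem:phi}, the expression in parentheses is at most $4$. So $\bar\eta_i\le4$. Moreover, $\sum_{i\in C}\bar\eta_i\ge\frac12\cost_A(C)>0$. By decreasing one coordinate, choose $\eta\le\bar\eta$ with $\sum_{i\in C}\eta_i=0$.

Let $t'$ be the plan given by Lemma~\ref{lem:absorb}, and let $U'$ belong to the pair $(A',t')$. For $i\in C$,
\begin{align*}
w_iU'_i&\ge\Big(v_i(A_i)+\tfrac12(p_i-p_{i^+})+\bar\eta_i\Big)+\Big(w_iz_i+\tfrac12(z_{i^+}-z_i)-\eta_i\Big)\\
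&\ge w_iU_i+\tfrac12\big(\phi(U_{i^+})-\phi(U_i)\big).
\end{align*}
Define
\[
\widetilde U_i:=U_i+\frac{\phi(U_{i^+})-\phi(U_i)}{2w_i}\quad(i\in C),\qquad \widetilde U_i:=U_i\quad(i\notin C).
\]
We have shown that $U'_i\ge\widetilde U_i$ for every agent.

\emph{Step 2: passing from $U$ to $\widetilde U$ does not lower the Nash welfare.} The following calculation is the usual entropy inequality for a monotone difference scheme \cite{cm}. Write $g(x):=\ln(1+x)$. Fix $i\in C$, and let
\[
y(\tau):=U_i+\frac{\phi(\tau)-\phi(U_i)}{2w_i}.
\]
Since $0\le\phi'\le1$ and $w_i\ge1$, the point $y(\tau)$ lies between $U_i$ and $\tau$. Hence
\[
w_i\big(g(\widetilde U_i)-g(U_i)\big)=\frac12\int_{U_i}^{U_{i^+}}g'(y(\tau))\,\phi'(\tau)\,d\tau\ \ge\ \frac12\int_{U_i}^{U_{i^+}}g'(\tau)\,\phi'(\tau)\,d\tau .
\]
Indeed, if $U_{i^+}\ge U_i$, then $y(\tau)\le\tau$ and $g'(y(\tau))\ge g'(\tau)$. If $U_{i^+}<U_i$, both of these inequalities are reversed, and so is the orientation of the integral. The integrals on the right sum to zero around $C$. Therefore $\sum_iw_ig(\widetilde U_i)\ge\Psi(A,t)=\Psi(A)$.

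\emph{Step 3: the gain.} We have $\sum_iw_i\widetilde U_i=\sum_iw_iU_i$, and the total fictitious money is the same for all plans. So
\[
\sum_iw_i(U'_i-\widetilde U_i)=\USW(A')-\USW(A),
\]
which is positive by Lemma~\ref{lem:exchange}. By Steps 1 and 2, concavity of $g$, and \eqref{eq:range},
\[
\Psi(A')-\Psi(A)\ge\sum_iw_i\big(g(U'_i)-g(\widetilde U_i)\big)\ge\sum_i\frac{w_i(U'_i-\widetilde U_i)}{1+U'_i}\ge\frac{\USW(A')-\USW(A)}{H}.\qedhere
\]
\end{proof}

The main theorem now follows.

\begin{theorem}\label{thm:main}
For monotone submodular valuations and arbitrary positive real weights, there is a Pareto-optimal allocation $A$ and a subsidy vector $\mathbf s$ such that $(A,\mathbf s)$ is WMEF and
\[
s_i\le8n^2\Gamma\,\frac{w_i}{w_1}V\quad\text{for all }i\in N,\qquad\sum_{i\in N}s_i\le8n^2\Gamma\Big(\frac W{w_1}-1\Big)V .
\]
Here $\Gamma\le\min\{2^n,2W/w_1\}$.
\end{theorem}
\begin{proof}
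In normalized units, let $A$ maximize $\Psi$, and let $t$ be optimal for $A$. A Pareto improvement would increase $\Psi(\cdot,t)$, so $A$ is Pareto optimal. By Proposition~\ref{prop:single}, no pair is unstable. By Proposition~\ref{prop:cycle}, no cycle has positive cost. By \eqref{eq:stable}, $\ell_i(A)\le(n-1)\cdot2\kappa\Gamma\le8n^2\Gamma$. Now apply Proposition~\ref{prop:char} and undo the normalization. The bound on $\Gamma$ is in Lemma~\ref{lem:weights}.
\end{proof}

\begin{theorem}\label{thm:alg}
Suppose that the valuations are monotone, submodular, integer-valued and given by value oracles, and that the weights are rational. Then Algorithm~\ref{alg} returns a WMEF pair that satisfies the subsidy bounds of Theorem~\ref{thm:main}. Its running time is polynomial in $n$, $m$, $V$, $\Gamma$ and the encoding length of the weights.
\end{theorem}
\begin{proof}
At termination there is no unstable pair and no positive cycle, so the bounds follow as above.

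Let $V_0$ be the value of $V$ before normalization. All normalized values are multiples of $1/V_0$. By Propositions~\ref{prop:single} and~\ref{prop:cycle}, every update increases $\Psi$ by at least $1/(V_0H^2)$. For any allocation $A$ and plan $t$,
\[
0\le\Psi(A,t)-\sum_iw_i\ln(1+z_i)\le\USW(A)\le m .
\]
So the values $\Psi(A)$ lie in an interval of length $m$. There are therefore at most $mV_0H^2$ updates, where $H=m+8n\Gamma$.

Condition \eqref{eq:opt} also characterizes the plans that minimize $\sum_iw_iU_i^2$. An optimal plan is thus found by solving a convex quadratic program with rational data, which can be done exactly in polynomial time \cite{ktk}. The remaining operations are a search for an item, the detection of a positive cycle, the linear programs of Lemma~\ref{lem:exchange}, and a longest-path computation in a graph without positive cycles. Each takes polynomial time.
\end{proof}

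\section{WMEF Solutions for Integer Weights}\label{sec:integer}

For small integer weights, a better bound is available if we give up Pareto optimality. We use the rounds and the random exchange of \cite{kgs}, with marginal values in place of item values.

\begin{theorem}\label{thm:integer}
For monotone submodular valuations and integer weights, there is a WMEF pair with $s_i\le w_iV/\gcd(\ww)$ for all $i$, and with total subsidy at most $(W-w_1)V/\gcd(\ww)$.
\end{theorem}
\begin{proof}
Divide the weights by their gcd. Add worthless items so that $m=KW$ for an integer $K$. Start with $A_i^0=\emptyset$. In round $r=1,\dots,K$, choose disjoint sets $B_i^r$ of unallocated items, with $|B_i^r|=w_i$, that maximize $\sum_iv_i(B_i^r\mid A_i^{r-1})$. Put $A_i^r:=A_i^{r-1}\cup B_i^r$ and $A:=A^K$. Define
\[
g_i^r:=\frac{v_i(B_i^r\mid A_i^{r-1})}{w_i},\qquad c^r(i,j):=\frac{v_i(B_j^r\mid A_i^r)}{w_j}-g_i^r .
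\]
By submodularity, $\cost_A(i,j)\le\sum_rc^r(i,j)$.

Suppose that agent $i$ gives up a uniformly random item of $B_i^r$, and receives a uniformly random item of a nonempty set $X$ disjoint from $A_i^r$. By submodularity and \eqref{eq:sub}, her value in round $r$ changes in expectation by at least $v_i(X\mid A_i^r)/|X|-g_i^r$.

Let each agent on a cycle $C$ receive the item given up by her successor. Optimality of round $r$ gives $c^r(C)\le0$. Hence $A$ is WMEF-able.

Now let $P$ be a path with at least one arc, ending at $j$. For $r<K$, make the same exchange along $P$. The item given up by the first agent becomes unallocated, and $j$ receives a random item of $B_j^{r+1}$. Optimality gives $c^r(P)\le g_j^r-g_j^{r+1}$. For $r=K$, close $P$ into a cycle. The closing arc has $c^K$-cost at least $-g_j^K$, so $c^K(P)\le g_j^K$. Summing over the rounds gives $\cost_A(P)\le g_j^1\le V$. Proposition~\ref{prop:char} completes the proof.
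\end{proof}

\section{WMEF Solutions for Matroid-Rank Valuations}\label{sec:matroid}

A \emph{matroid-rank} valuation is a submodular valuation whose marginal values for single items lie in $\{0,1\}$. A bundle $S$ is \emph{non-redundant} for $i$ if $v_i(S)=|S|$. Subsets of non-redundant bundles are non-redundant, and every bundle contains a non-redundant subset of the same value. The next proof follows the transfer-path approach of \cite{kgs}.

\begin{theorem}\label{thm:matroid}
For matroid-rank valuations and arbitrary positive weights, some allocation of maximum utilitarian welfare can be made WMEF with $s_i\le w_i/w_1$ for all $i$, and with total subsidy at most $W/w_1-1$.
\end{theorem}
\begin{proof}
Choose disjoint non-redundant bundles $A_1,\dots,A_n$ of maximum total size. Subject to this, minimize $Q:=\sum_i|A_i|(|A_i|+1)/w_i$. These bundles have maximum welfare. Each leftover item has marginal value $0$ for every agent $i$, given $A_i$. Giving the leftover items to any agent therefore changes no value and no arc cost, and we ignore them.

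Let $u_i:=|A_i|/w_i$. Since $\cost_A(i,j)\le u_j-u_i$, no cycle is positive, and a path from $i$ to $j$ costs at most $u_j-u_i$. Call an arc $(h,k)$ \emph{null} if $v_h(A_k\mid A_h)=0$. Its cost is $-u_h$, so a path that ends with a null arc costs at most $0$. By cutting a path after its last null arc, it suffices to bound paths without null arcs.

Take such a path from $i$ to $j\ne i$. Let each agent $h\ne j$ on it take from her successor an item of marginal value $1$ given $A_h$. All bundles remain non-redundant. Only two sizes change: $|A_i|$ rises by one and $|A_j|$ falls by one. Minimality of $Q$ gives $(|A_i|+1)/w_i\ge|A_j|/w_j$. So the path costs at most $u_j-u_i\le1/w_i\le1/w_1$. Apply Proposition~\ref{prop:char}.
\end{proof}

\section{Conclusions and Future Work}

For submodular valuations and arbitrary entitlements, a subsidy independent of the number of items eliminates weighted marginal envy, and the allocation can be chosen Pareto optimal. The proof replaces the permutation of bundles by a partial exchange, and the utilitarian welfare by a Nash welfare with credit lines.

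Three questions remain. First, we have not determined the dependence on $n$. For nearly equal weights, Theorem~\ref{thm:main} gives a total subsidy of $O(n^4V)$, while the lower bound for identical additive items is $\Omega(n^2V)$ \cite{merged}. Second, Algorithm~\ref{alg} is only pseudo-polynomial, and we do not know whether a polynomial-time algorithm exists. Third, fractionally subadditive (XOS) valuations lie between the class covered by Theorem~\ref{thm:main} and the class excluded by Proposition~\ref{prop:subadd}. We do not know whether they admit a subsidy independent of $m$.

\appendix
\section{Limits of the Subsidy Bound}\label{app:tight}

A valuation is \emph{subadditive} if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$. For such valuations WEF implies WMEF, so with equal weights a subsidy independent of $m$ suffices \cite{brustle}. With unequal weights it does not.

\begin{proposition}\label{prop:subadd}
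For any two weights $w_1<w_2$ and any $m$, there are two monotone subadditive valuations on $m$ items, with all single-item marginal values in $\{0,1\}$, such that every WMEF pair has total subsidy at least
\[
\frac{w_2-w_1}{W}\Big\lfloor\frac{w_1m}{2W}\Big\rfloor .
\]
\end{proposition}
\begin{proof}
Let $k:=\lfloor w_1m/(2W)\rfloor$, so that $2k\le m$. Put $v_1(S)=|S|$ and $v_2(S)=f(|S|)$, where
\[
f(x):=\min\{x,k\}+\max\{0,x-m+k\}.
\]
The increments of $f$ are $0$ or $1$, and $f(m)=2k$. To check subadditivity, let $x\le y$ with $x+y\le m$. If $x\ge k$, then $f(x)+f(y)\ge2k\ge f(x+y)$. If $x<k$, then $f(x+y)\le x+f(y)=f(x)+f(y)$.

For two agents, rearranging the WMEF inequalities gives
\[
v_i(A_i)+s_i\ \ge\ \frac{w_i}{W}\big(v_i(M)+s_1+s_2\big)\ \ge\ \frac{w_i}{W}\,v_i(M).
\]
If $|A_1|\le k$, then $s_1\ge w_1m/W-k\ge k$. Otherwise $|A_2|<m-k$, so $v_2(A_2)\le k$, and
\[
s_2\ \ge\ \frac{2kw_2}{W}-k=\frac{w_2-w_1}{W}\,k.\qedhere
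\]
\end{proof}

\end{document}
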